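\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Fo}{\mathfrak{F}}
\newcommand{\Le}{\mathfrak{S}}
\newcommand{\Ld}{\mathcal{L}_{g,d}}
\newcommand{\Lu}{\mathcal{L}_{g,u}}
\newcommand{\Gd}{\|G\|_{\infty,d}}
\newcommand{\Gu}{\|G\|_{\infty,u}}
\newcommand{\Hinf}{\mathcal{H}_{\infty}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\title{Choosing Edge Directions for the $\Hinf$ Performance of Leader-Following Networks: Exponent $1/2$ with Weights and $3/4$ without}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the $\Hinf$ norm of first-order leader-following consensus can be reduced by using the edges of an undirected network in one direction only. Let $\gamma$ be the norm of the undirected network and $N$ the number of followers. We first show that, on every connected graph and for every nonempty leader set, the optimal norm is exactly $\gamma^{1/2}$ when the weights used by each follower have Euclidean norm at most one. This extends an identity of Pirani, Sandberg and Johansson for trees with one leader. We then turn to unit weights. If the followers form a forest, some orientation of all the edges has norm at most $16\gamma^{3/4}$. On a general graph, some acyclic orientation of a subset of the edges has norm at most $34\gamma^{3/4}\ln^{3/2}(8N)$. The exponent $3/4$ cannot be lowered in either bound, even on trees of maximum degree three. In particular, the square-root bound previously stated for unweighted trees with several leaders does not hold. A vehicle platoon illustrates the results.
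\end{abstract}

\section{Introduction}\label{sec:intro}

The $\Hinf$ norm measures the worst-case amplification of a disturbance, and it is one of the basic performance criteria of robust control \cite{ZDG}. For a large networked system, one would like to read this norm from the communication graph and to know which changes of the graph improve it. In undirected leader-following consensus, the norm is the reciprocal of the smallest eigenvalue of the grounded Laplacian, for which graph-theoretic bounds are available \cite{PS}. Optimization methods have also been used to allocate symmetric edge weights \cite{JWSJC} and to select leaders in a given directed network \cite{DCJ}.

The direction of the interactions is a further design variable. Its effect on the $\mathcal{H}_2$ norm is studied in \cite{YSL,OMG}, and asymmetric weights are known to accelerate convergence on lattices \cite{HB}. For the $\Hinf$ norm, the closest work is that of Pirani, Sandberg and Johansson \cite{PSJ}, who compare the norm $\Gd$ of a directed network with the norm $\Gu$ of its undirected counterpart. They prove that $\Gd\le 2\Gu$ when the follower subgraph is balanced, and that $\Gd=\Gu^{1/2}$ for a tree with one leader. They also state that $\Gd\le\Gu^{1/2}$ for trees with several leaders, and they ask for comparisons on other topologies.

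A similar square root appears for ergodic Markov chains. Chatterjee \cite[Theorem~1.3]{Cha} shows that the singular value gap of a chain is at most the square root of twice the gap of its additive symmetrization. Eberle and L\"orler \cite{EL} establish square-root speed-ups for several families of processes on enlarged state spaces. To our knowledge, it has not been determined what can be attained on an arbitrary prescribed graph with leaders. We address this question for a connected undirected graph with $N$ followers and any nonempty leader set. Our contributions are the following.

\begin{enumerate}
\item We extend the square-root identity from trees with one leader to all such networks. If the weights used by each follower have Euclidean norm at most one, the minimum of $\Gd$ is exactly $\Gu^{1/2}$, and an explicit acyclic network attains it (Theorem~\ref{thm:sqrt}).

\item For unit weights, we show that a network whose followers form a forest has an orientation with $\Gd\le16\Gu^{3/4}$ (Theorem~\ref{thm:tree}). For general graphs, we obtain $\Gd\le34\Gu^{3/4}\ln^{3/2}(8N)$, provided that edges may be left unused (Theorem~\ref{thm:general}).

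\item We prove that the exponent $3/4$ is optimal in both bounds, already on trees of maximum degree three (Theorem~\ref{thm:lower}). Hence the inequality stated in \cite[Theorem~8]{PSJ} for several leaders fails. It cannot be restored by choosing the best orientation or by inserting a constant.
\end{enumerate}

The proof for general graphs rounds a flow at random so that every node splits its load equally. When each node selects one neighbor, this is the rounding used by Chen, Rajaraman and Sundaram \cite{CRS} for confluent flows; see also \cite{CKL}. Their guarantees are in terms of node congestion. In our setting only the edge flows are bounded, so a node may have to select many neighbors. For this we use a known inequality for maximum-entropy sampling, which is an instance of entropic independence \cite{AJKPV}.

Sections~\ref{sec:not} and~\ref{sec:prob} fix the notation and the problem. Section~\ref{sec:weighted} treats weighted networks and Section~\ref{sec:unit} treats unit weights. Section~\ref{sec:platoon} discusses vehicle platoons, and Section~\ref{sec:summary} summarizes the results and the remaining questions.

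\section{Notations and Definitions}\label{sec:not}

Throughout, $\mathcal{G}_u=\{\mathcal{V},\mathcal{E}\}$ is a finite, simple, connected, unweighted and undirected graph, and $i\sim j$ means that $\{i,j\}\in\mathcal{E}$. The nodes are partitioned into a nonempty set $\Le$ of \emph{leaders} and a set $\Fo$ of $N\ge1$ \emph{followers}. Edges between two leaders play no role. For $X\subseteq\mathcal{V}$, the set of edges with exactly one end in $X$ is $\partial X$. Vectors indexed by $\Fo$ are always extended by zero on $\Le$. The \emph{grounded Laplacian} $\Lu$ is the $N\times N$ positive definite matrix given by
\[
(\Lu x)_i=\sum_{j\sim i}(x_i-x_j),\qquad x^T\Lu x=\sum_{\{i,j\}\in\mathcal{E}}(x_i-x_j)^2 .
\]

We write $\lambda_1$ for the smallest eigenvalue of a symmetric matrix, $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf{e}_i$ for the $i$-th coordinate vector, and $t_+=\max\{t,0\}$. The largest row sum and the largest column sum of a non-negative matrix $M$ are $\row(M)$ and $\col(M)$. We use the Perron--Frobenius theorem and the standard inequality \cite{HJ}
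\begin{equation}\label{eq:schur}
\|M\|^2\le\row(M)\col(M).
\end{equation}

\section{Problem Statement}\label{sec:prob}

Each follower $i$ assigns a weight $a_{ij}\ge0$ to each neighbor $j$ in $\mathcal{G}_u$, and its state evolves as
\begin{equation}\label{eq:dyn}
\dot\psi_i(t)=\sum_{j\sim i}a_{ij}\bigl(\psi_j(t)-\psi_i(t)\bigr)+w_i(t),
\end{equation}
where $w_i$ is a disturbance. The leaders keep constant states. If $a_{ij}>0$, we say that $i$ \emph{listens to} $j$; this is a directed edge from $j$ to $i$. The number of nodes to which $i$ listens is its in-degree $\Delta_i$. The directed grounded Laplacian is given by $(\Ld x)_i=\sum_{j\sim i}a_{ij}(x_i-x_j)$.

\medskip
\noindent\textbf{Assumption 1:} For each follower there is a directed path to it from a leader.
\medskip

Under Assumption 1, $\Ld$ is a non-singular M-matrix, so $\Ld^{-1}$ is non-negative. The transfer function from the disturbances to the follower states is $G(s)=(sI+\Ld)^{-1}$. The $\Hinf$ norm of a stable positive system equals the norm of its DC gain \cite{Ran}. Therefore
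\[
\Gd=\|\Ld^{-1}\|,\qquad \gamma\triangleq\Gu=\frac{1}{\lambda_1(\Lu)},
\]
where the subscript $u$ refers to the undirected network, in which all weights are one.

\begin{definition}[Designs and orientations]
A \emph{design} is a choice of weights satisfying Assumption 1. It is \emph{normalized} if $\sum_j a_{ij}^2\le1$ for every follower $i$. It is a \emph{partial orientation} if all weights are $0$ or $1$ and no two followers listen to each other. An \emph{orientation} is a partial orientation that uses every edge incident to a follower.
\end{definition}

The orientations of $\mathcal{G}_u$ are the directed networks of \cite{PSJ} whose undirected counterpart is $\mathcal{G}_u$. In a normalized design, no weight exceeds its value in the undirected network. Our aim is to bound the best value of $\Gd$ in each class in terms of $\gamma$. The next example shows why the directions have to be chosen.

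\begin{example}\label{ex:star}
Let the followers form a star, and attach a separate leader to each of them. Then $\mathcal{G}_u$ is a tree and $\gamma=1$. Let every follower listen to its leader, and let the outer followers also listen to the center. All entries in the column of $\Ld^{-1}$ belonging to the center are at least $1/2$, so $\Gd\ge\sqrt N/2$. Thus no function of $\gamma$ bounds the norm of every orientation of a tree.

For $N=2$, both orientations have $\Gd=(3-\sqrt5)^{-1/2}>1=\gamma^{1/2}$, contrary to \cite[Theorem~8]{PSJ}. The cross term that is taken to be positive semidefinite in the proof given there equals $\left[\begin{smallmatrix}0&-1\\-1&2\end{smallmatrix}\right]$ in this case. The identity for a tree with one leader is not affected.
\end{example}

\section{The Optimal $\Hinf$ Norm of Weighted Directed Networks}\label{sec:weighted}

Both $\Lu$ and $\Ld$ are block diagonal with respect to the connected components of the follower subgraph. On each component, choose a positive eigenvector for the smallest eigenvalue of the corresponding block of $\Lu$. Let $\phi$ be the concatenation of these vectors. We call $j$ a \emph{lower neighbor} of a follower $i$ if $j\sim i$ and $\phi_j<\phi_i$. Since $(\Lu\phi)_i>0$, every follower has a lower neighbor. We can therefore define
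\begin{equation}\label{eq:grad}
g_i=\Bigl(\sum_{j\sim i}(\phi_i-\phi_j)_+^2\Bigr)^{1/2},\qquad a^*_{ij}=\frac{(\phi_i-\phi_j)_+}{g_i}.
\end{equation}
With these weights, each follower listens exactly to its lower neighbors. Hence $a^*$ is an acyclic normalized design.

\begin{theorem}\label{thm:sqrt}
Consider a connected graph $\mathcal{G}_u$ with leader set $\Le$. Every normalized design satisfies
\[
\Gd\ge\Gu^{1/2},
\]
and the design \eqref{eq:grad} attains equality. If the follower subgraph is connected, no other normalized design does.
\end{theorem}

\begin{proof}
Both norms are maxima over the components, so we may assume that the follower subgraph is connected. Then $\Lu\phi=\phi/\gamma$ and $\|g\|^2=\phi^T\Lu\phi=\|\phi\|^2/\gamma$. For a normalized design, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
(\Ld\phi)_i\le\sum_{j\sim i}a_{ij}(\phi_i-\phi_j)_+\le g_i .
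\end{equation}
As $\Ld^{-1}$ is non-negative, we get $0<\phi\le\Ld^{-1}g$ entrywise. Thus $\|\Ld^{-1}\|\ge\|\phi\|/\|g\|=\gamma^{1/2}$. If equality holds, then $\|\Ld^{-1}g\|\le\|\phi\|$, which forces $\phi=\Ld^{-1}g$. Both inequalities in \eqref{eq:cs} are then equalities, and so $a=a^*$.

For $a=a^*$ we have $\Ld\phi=g$ and
\[
(\Ld^Tg)_i=\sum_{j\sim i}(\phi_i-\phi_j)_+-\sum_{j\sim i}(\phi_j-\phi_i)_+=(\Lu\phi)_i=\phi_i/\gamma .
\]
Hence $\Ld^{-1}\Ld^{-T}\phi=\gamma\phi$. A positive eigenvector of a non-negative matrix belongs to its spectral radius, so $\|\Ld^{-1}\|^2=\gamma$.
\end{proof}

Suppose that $\mathcal{G}_u$ is a tree with one leader. It has $N$ edges, so each follower has exactly one lower neighbor. Then $a^*$ is the unit-weight orientation away from the leader, and we recover the identity of \cite{PSJ}. Theorem~\ref{thm:sqrt} also gives a comparison for each given unweighted digraph.

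\begin{corollary}
Every partial orientation of $\mathcal{G}_u$ with largest in-degree $\Delta_{\max}$ satisfies $\Gd\ge(\Gu/\Delta_{\max})^{1/2}$.
\end{corollary}

\begin{proof}
Dividing all weights by $\Delta_{\max}^{1/2}$ gives a normalized design and multiplies the norm by $\Delta_{\max}^{1/2}$.
\end{proof}

\section{Relations Between Directed and Undirected Networks with Unit Weights}\label{sec:unit}

We now require all weights to be $0$ or $1$. We treat trees first, then general graphs, and finally the tightness of both bounds.

With an acyclic partial orientation we associate a random walk. It moves from a follower $i$ to a uniformly chosen node to which $i$ listens, and it stops at a leader. Let $P$ be its transition matrix on $\Fo$ and let $D$ be the diagonal matrix of in-degrees. Then $\Ld=D(I-P)$. No node is visited twice, so
\begin{equation}\label{eq:green}
[\Ld^{-1}]_{ij}=\frac{\Pr(\text{the walk from $i$ visits $j$})}{\Delta_j},
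\end{equation}
where the starting node counts as visited. The same formula describes the inverse of a principal submatrix of $\Ld$ if the walk is stopped on leaving the corresponding set.

\subsection{Trees}

We need two estimates on the eigenvector $\phi$.

\begin{lemma}\label{lem:eig}
Suppose that the follower subgraph is connected.
\begin{enumerate}
\item[(a)] Let $Y\subseteq\Fo$, and let $b$ be the number of pairs $(i,j)$ such that $i\in Y$, $j\notin Y$ and $j$ is a lower neighbor of $i$. Then $|Y|\le b\gamma$.
\item[(b)] Let $z_1,\dots,z_q$ be followers, and suppose that $z_{t+1}$ is the only lower neighbor of $z_t$ for $1\le t\le q$. Then $q\le\frac{\pi}{2}\gamma^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The eigenvalue equation gives $|Y|/\gamma=\sum_{i\in Y}\sum_{j\sim i}(1-\phi_j/\phi_i)$. An edge inside $Y$ contributes $2-\phi_j/\phi_i-\phi_i/\phi_j\le0$. A boundary edge contributes at most $1$ if it is counted by $b$, and at most $0$ otherwise.

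(b) Let $M$ be the Laplacian of the path $z_1,\dots,z_{q+1}$ grounded at $z_{q+1}$, and let $x=(\phi_{z_1},\dots,\phi_{z_q})^T$. In the eigenvalue equation at $z_t$, the terms from edges outside the path are non-positive. Dropping them and replacing $\phi_{z_{q+1}}$ by zero gives $Mx\ge x/\gamma$. Taking the inner product with a positive eigenvector of $M$ yields
\[
\frac1\gamma\le\lambda_1(M)=4\sin^2\frac{\pi}{4q+2}\le\frac{\pi^2}{4q^2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:tree}
Consider a connected graph $\mathcal{G}_u$ with leader set $\Le$. If the follower subgraph is a forest, then $\mathcal{G}_u$ has an orientation with
\[
\Gd\le16\,\Gu^{3/4}.
\]
\end{theorem}

\begin{proof}
The components can be treated separately, so we assume that the followers form a tree. Root it at any follower.

\emph{The orientation.} Call a follower \emph{passive} if it has a parent and this parent is its only lower neighbor. Call it \emph{active} otherwise. A passive node listens to its parent, and the parent of an active node listens to that node. In addition, each follower listens to all adjacent leaders. Every edge incident to a follower is used in exactly one direction, and there is no directed cycle.

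A child that is lower than its parent is active. Hence a follower listens to all of its lower neighbors, except that an active node does not listen to its parent. An active node has a lower neighbor other than its parent. Thus every follower listens to some lower neighbor, and Assumption 1 holds. Moreover, $i$ has at most $\Delta_i+1\le2\Delta_i$ lower neighbors. Lemma~\ref{lem:eig}(a) with $Y=\{i\}$ gives
\begin{equation}\label{eq:deg}
\Delta_i^{-1}\le\Delta_i^{-1/2}\le(2\gamma)^{1/2}.
\end{equation}

\emph{Blocks.} A \emph{cut edge} joins a parent $v$ with $\Delta_v\ge2$ to an active child $c$. Deleting the cut edges splits the follower tree into \emph{blocks}. Fix a block $X$. Its top node $u_1$ is the root or the child end of a cut edge, so it is active.

Let $c\ne u_1$ be an active node of $X$. Its parent $v$ lies in $X$ and has $\Delta_v=1$, so $v$ listens only to $c$. Consequently $v$ is active, $c$ is its only active child, and $\phi_c<\phi_v$. The active nodes of $X$ therefore form a path $u_1,\dots,u_p$ along which $\phi$ decreases.

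Inside $X$, the node $u_p$ listens to no one. Every other node listens to exactly one node of $X$, which we call its \emph{successor}. The successor of a passive node is its parent, and the successor of $u_t$ is $u_{t+1}$. Apart from the possibility that the parent of $u_1$ is a lower neighbor of $u_1$, the following statements hold:
\begin{enumerate}
\item[(i)] the only lower neighbor of a node of $X\setminus\{u_p\}$ is its successor;
\item[(ii)] each $j\in X$ has at most $\Delta_j$ lower neighbors.
\end{enumerate}

\emph{Estimates inside a block.} Let $\mathcal{L}_0$ be the block diagonal part of $\Ld$, and let $R=\mathcal{L}_0^{-1}$. By \eqref{eq:green}, we have $0\le R_{ij}\le1/\Delta_j$, and $R_{ij}=0$ unless $j$ lies on the chain of successors from $i$ to $u_p$.

By (i) and Lemma~\ref{lem:eig}(b), such a chain contains at most $\frac\pi2\gamma^{1/2}$ passive nodes and at most $\frac\pi2\gamma^{1/2}$ of the nodes $u_2,\dots,u_{p-1}$. Using \eqref{eq:deg} for $u_1$ and $u_p$, we obtain
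\[
\row(R)\le(\pi+2\sqrt2)\gamma^{1/2}\le6\gamma^{1/2}.
\]
For $j\in X$, let $Y$ be the set of nodes of $X$ whose chain contains $j$. By (i) and (ii), Lemma~\ref{lem:eig}(a) applies with $b\le\Delta_j+1$. The $j$-th column sum of $R$ is at most $|Y|/\Delta_j$, so
\[
\col(R)\le2\gamma .
\]

\emph{Coupling the blocks.} Write $\Ld=\mathcal{L}_0-UV^T$, where each cut edge with parent $v$ and child $c$ contributes the column $\mathbf{e}_v$ to $U$ and the column $\mathbf{e}_c$ to $V$. An entry of $RU$ is the probability that the walk leaves its block through a given cut edge. Hence $\row(RU)\le1$. The columns of $RU$ are columns of $R$, so $\col(RU)\le2\gamma$.

The rows of $V^TR$ are the rows of $R$ at the tops of distinct blocks, so they have disjoint supports. Therefore $\row(V^TR)\le6\gamma^{1/2}$, and the $j$-th column sum of $V^TR$ is at most $1/\Delta_j\le1$.

Let $Q=V^TRU$. Its rows are rows of $RU$, and its columns are columns of $V^TR$ at nodes of in-degree at least two. Thus $\row(Q)\le1$ and $\col(Q)\le1/2$, and \eqref{eq:schur} gives $\|Q\|\le2^{-1/2}$. The Woodbury identity reads
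\[
\Ld^{-1}=R+RU(I-Q)^{-1}V^TR .
\]
Applying \eqref{eq:schur} to $R$, $RU$ and $V^TR$, we conclude that
\[
\|\Ld^{-1}\|\le\Bigl(1+\frac{1}{1-2^{-1/2}}\Bigr)\sqrt{12}\,\gamma^{3/4}\le16\gamma^{3/4}.\qedhere
\]
\end{proof}

\subsection{General Graphs}

In a tree, the walk can enter a block through only one edge, which is what makes $Q$ a contraction. In a general graph, routes can split and merge repeatedly, and we use a random construction. We begin with a flow in which each follower sends one unit to the leaders.

\begin{lemma}\label{lem:flow}
There is a positive vector $h\in\mathbb{R}^{\Fo}$ with $\sum_{i\in\Fo}e^{h_i}\le3N$ such that the numbers $f_{ij}=2\gamma\tanh\bigl((h_i-h_j)_+/2\bigr)$, defined for $i\sim j$, satisfy
\begin{equation}\label{eq:cons}
F_i\triangleq\sum_{j\sim i}f_{ij}=1+\sum_{j\sim i}f_{ji}\qquad(i\in\Fo).
\end{equation}
\end{lemma}

\begin{proof}
Consider the function
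\[
J(h)=4\gamma\sum_{\{i,j\}\in\mathcal{E}}\ln\cosh\frac{h_i-h_j}{2}-\sum_{i\in\Fo}h_i .
\]
The Rayleigh quotient of an indicator vector shows that $\gamma|\partial X|\ge|X|$ for all $X\subseteq\Fo$. Integrating over the sets $\{i:|h_i|>t\}$, $t>0$, gives $\gamma\sum_{\mathcal{E}}|h_i-h_j|\ge\sum_i|h_i|$. Since $\ln\cosh t\ge|t|-\ln2$, it follows that $J(h)\ge\sum_i|h_i|-4\gamma|\mathcal{E}|\ln2$. So $J$ has a minimizer, at which
\[
2\gamma\sum_{j\sim i}\tanh\frac{h_i-h_j}{2}=1\qquad(i\in\Fo).
\]
This is \eqref{eq:cons}. It implies that every follower has a neighbor with smaller $h$, and hence that $h>0$ on $\Fo$.

Put $y_i=e^{h_i}$, so that $\tanh\frac{h_i-h_j}{2}=\frac{y_i-y_j}{y_i+y_j}$. Multiplying the last display by $y_i^2-1$ and summing gives
\[
\sum_{i\in\Fo}(y_i^2-1)=2\gamma\sum_{\{i,j\}\in\mathcal{E}}(y_i-y_j)^2\ge2\sum_{i\in\Fo}(y_i-1)^2 .
\]
This rearranges to $\sum_{i\in\Fo}(y_i-2)^2\le N$. The Cauchy--Schwarz inequality then gives $\sum_{i\in\Fo}y_i\le3N$.
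\end{proof}

We set $f_{ij}=0$ for non-adjacent nodes. For each follower $i$, define
\[
p_{ij}=\frac{f_{ij}}{F_i},\qquad m_i=\max_jf_{ij},\qquad k_i=\Bigl\lfloor\frac{F_i}{m_i}\Bigr\rfloor\ge1,\qquad b_i=\frac{m_i^2}{2\gamma F_i}.
\]
The integer $k_i$ will be the in-degree of $i$. It satisfies
\begin{equation}\label{eq:k}
k_ip_{ij}\le1,\qquad F_i/k_i\le2m_i\le4\gamma .
\end{equation}

The \emph{reference walk} moves with probabilities $p_{ij}$ and stops at a leader. We write $\Pr_s$ and $\E_s$ for this walk started at $s$. It strictly decreases $h$, so it never repeats a node. Induction in decreasing order of $h$, using \eqref{eq:cons}, shows that
\begin{equation}\label{eq:visits}
\sum_{s\in\Fo}\Pr\nolimits_s(\text{$i$ is visited})=F_i .
\end{equation}

\begin{lemma}\label{lem:AB}
Let $A=\sum_i1/(2F_i)$ and $B=\sum_ib_i$, where both sums run over the followers visited by the reference walk. Then
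\[
\sum_{s\in\Fo}\E_se^{A}\le2N,\qquad\sum_{s\in\Fo}\E_se^{B}\le3N .
\]
\end{lemma}

\begin{proof}
Let $A_{\le i}$ be the part of $A$ collected up to and including $i$, and let $W_i=\sum_{s\in\Fo}\E_s[e^{A_{\le i}};\,i\text{ is visited}]$. By induction in decreasing order of $h$,
\[
W_i=e^{1/(2F_i)}\Bigl(1+\sum_{j\in\Fo}p_{ji}W_j\Bigr)\le e^{1/(2F_i)}(2F_i-1)\le2F_i .
\]
The total flow into the leaders is $N$. Hence $\sum_s\E_se^A=\sum_{i\in\Fo}\sum_{j\in\Le}W_ip_{ij}\le2N$.

For $t\ge0$ we have $e^{-t}\le1-\tanh(t/2)$. Therefore
\[
\sum_jp_{ij}e^{h_j-h_i}\le1-\sum_j\frac{p_{ij}f_{ij}}{2\gamma}\le1-b_i\le e^{-b_i}.
\]
Induction in increasing order of $h$ gives $\E_ie^B\le e^{h_i}$. Lemma~\ref{lem:flow} completes the proof.
\end{proof}

The next lemma is known; it is the entropic independence of maximum-entropy sampling \cite{AJKPV}. We include the short derivation.

\begin{lemma}\label{lem:sample}
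Let $p$ be a probability vector on a finite set $\Omega$, and let $k\ge1$ be an integer with $kp_j\le1$ for all $j$. There is a random $k$-element set $S\subseteq\Omega$ such that $\Pr(j\in S)=kp_j$ and
\[
\E\prod_{j\in S}z_j\le\Bigl(\sum_jp_jz_j\Bigr)^k\qquad\text{for all positive vectors }z .
\]
\end{lemma}

\begin{proof}
First suppose that $0<kp_j<1$ for all $j$. Then there are weights $\omega_j>0$ for which the law $\Pr(S)\propto\prod_{j\in S}\omega_j$ on $k$-element sets has the required marginals \cite{CDL}. The $k$-th root of the $k$-th elementary symmetric polynomial is concave on the positive orthant \cite{ML}. Hence $z\mapsto(\E\prod_{j\in S}z_j)^{1/k}$ is concave. At $z=\mathbf{1}$ it has value $1$ and gradient $p$, so it is at most $\sum_jp_jz_j$.

For general $p$ with $k<|\Omega|$, mix $p$ with the uniform distribution and pass to a convergent subsequence of laws as the mixing weight tends to zero. If $k=|\Omega|$, then $p$ is uniform and the claim is the arithmetic--geometric mean inequality.
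\end{proof}

The following estimate shows that, when a node selects at least two neighbors, averaging over them compensates for the randomness of the selection.

\begin{lemma}\label{lem:step}
Let $S$ be as in Lemma~\ref{lem:sample}, let $\theta\in[0,1]^\Omega$, and put $\bar\theta=\frac1k\sum_{j\in S}\theta_j$. Let $\frac12\le\kappa\le1$ and $0<\alpha\le k/72$. Then
\[
\ln\E\,e^{\alpha(\bar\theta+\kappa\bar\theta^2)}\le\alpha\sum_jp_j(\theta_j+\kappa'\theta_j^2),
\qquad\text{where }\kappa'=\begin{cases}\kappa+18\alpha,&k=1,\\ \kappa,&k\ge2.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $\mu$ and $\sigma^2$ be the mean and variance of $\theta$ under $p$, and let $\xi=\bar\theta-\mu$. Then $\E\xi=0$, and Lemma~\ref{lem:sample} gives
\[
\E e^{t\xi}\le\Bigl(\sum_jp_je^{t(\theta_j-\mu)/k}\Bigr)^k\qquad(t\in\mathbb{R}).
\]
Comparing second-order terms at $t=0$ shows that $\E\xi^2\le\sigma^2/k$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we also have $\E e^{t\xi}\le e^{t^2\sigma^2/k}$ for $|t|\le k$.

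Let $X=\alpha(\bar\theta+\kappa\bar\theta^2-\mu-\kappa\mu^2)$. Then $|X|\le3\alpha|\xi|$ and $\E X=\alpha\kappa\E\xi^2$. From $e^x\le1+x+2(\cosh x-1)$ and $3\alpha\le k$, we get
\[
\E e^X\le1+\frac{\alpha\kappa\sigma^2}{k}+2\bigl(e^{9\alpha^2\sigma^2/k}-1\bigr)
\le\frac{\alpha\kappa\sigma^2}{k}+e^{18\alpha^2\sigma^2/k}
\le\exp\Bigl(\alpha\sigma^2\,\frac{\kappa+18\alpha}{k}\Bigr).
\]
For $k=1$, the ratio $(\kappa+18\alpha)/k$ equals $\kappa'$. For $k\ge2$, it is at most $\kappa/2+1/4\le\kappa'$. The logarithm in the statement is therefore at most $\alpha(\mu+\kappa'\mu^2+\kappa'\sigma^2)$, which is the claimed bound.
\end{proof}

\begin{theorem}\label{thm:general}
Consider a connected graph $\mathcal{G}_u$ with leader set $\Le$ and $N$ followers. Then $\mathcal{G}_u$ has an acyclic partial orientation with
\[
\Gd\le34\,\Gu^{3/4}\,\ln^{3/2}(8N).
\]
\end{theorem}

\begin{proof}
Independently for each follower $i$, draw a set $S_i$ by Lemma~\ref{lem:sample} with parameters $(p_{ij})_j$ and $k_i$. This is possible by \eqref{eq:k}. Let $i$ listen to the nodes of $S_i$. These nodes have smaller $h$, so we obtain an acyclic partial orientation with $\Delta_i=k_i$. Let $T_s$ and $K_v$ be the $s$-th row sum and the $v$-th column sum of $\Ld^{-1}$. We bound their exponential moments.

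\emph{Row sums.} By \eqref{eq:green}, $T_s$ is the mean of $\sum_i1/k_i$ along the walk from $s$, given the sets $S_i$. This walk uses each set at most once, and $\Pr(j\in S_i)/k_i=p_{ij}$. Averaged over the sets, it therefore has the law of the reference walk. By \eqref{eq:k},
\[
\frac1{k_i}\le\frac{2m_i}{F_i}=4\gamma^{1/2}\Bigl(\frac{b_i}{2F_i}\Bigr)^{1/2}\le2\gamma^{1/2}\Bigl(\frac1{2F_i}+b_i\Bigr).
\]
Jensen's inequality and Lemma~\ref{lem:AB} now give
\begin{equation}\label{eq:rows}
\sum_{s\in\Fo}\E\exp\Bigl(\frac{T_s}{4\gamma^{1/2}}\Bigr)\le\sum_{s\in\Fo}\E_se^{(A+B)/2}\le\sum_{s\in\Fo}\E_s\frac{e^A+e^B}{2}\le\frac{5N}{2}.
\end{equation}

\emph{Choice of parameters.} Put $\Lambda=288\gamma\ln(3N)$ and $\alpha_i=F_i/\Lambda$. Then $\alpha_i\le k_i/72$ by \eqref{eq:k}. Let $B_{<i}$ be the part of $B$ collected before $i$ is visited, and set
\[
\beta_i=\frac1{F_i}\sum_{s\in\Fo}\E_s[B_{<i};\,i\text{ is visited}],\qquad\kappa_i=\frac12+\frac{\beta_i}{2\ln(3N)}.
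\]
By \eqref{eq:visits}, $\beta_i$ is a mean with respect to a probability measure. Jensen's inequality and Lemma~\ref{lem:AB} give $e^{\beta_i}\le3N/F_i\le3N$. Hence $\frac12\le\kappa_i\le1$. Conditioning on the node visited just before $i$ gives
\[
F_i\beta_i=\sum_{j\in\Fo}f_{ji}(\beta_j+b_j).
\]

Let $\kappa_j'$ be obtained from $\kappa_j$, $\alpha_j$ and $k_j$ as in Lemma~\ref{lem:step}. If $k_j=1$, then $F_j\le2m_j$, so $b_j\ge F_j/(8\gamma)$ and $18\alpha_j\le b_j/(2\ln(3N))$. In all cases, therefore, $\kappa_j'\le\frac12+(\beta_j+b_j)/(2\ln(3N))$. Together with \eqref{eq:cons}, this yields
\begin{equation}\label{eq:kappa}
\sum_{j\in\Fo}f_{ji}\kappa_j'\le F_i\kappa_i .
\end{equation}

\emph{Column sums.} Number the followers $1,\dots,N$ in non-increasing order of $h$, so that $f_{ji}>0$ implies $j<i$. Fix a follower $v$. Given the sets, let $\theta_i$ be the probability that the walk from $i$ visits $v$. Then $\theta_v=1$, and $\theta_i=0$ for leaders and for $i>v$. For $i<v$, $\theta_i$ is the average of $\theta$ over $S_i$. In particular, $\theta_i$ depends only on $S_i,\dots,S_N$. For $1\le t\le v$, define
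\[
\Psi_t=\sum_{i=t}^N\Bigl(\theta_i+\sum_{j<t}f_{ji}\bigl(\theta_i+\kappa_j'\theta_i^2\bigr)\Bigr).
\]
By \eqref{eq:green}, $\Psi_1=k_vK_v$. By \eqref{eq:cons} and \eqref{eq:kappa}, the term $i=t$ of $\Psi_t$ is at most $F_t(\theta_t+\kappa_t\theta_t^2)$. In particular, $\Psi_v\le2F_v$.

Let $t<v$ and condition on $S_{t+1},\dots,S_N$. This fixes all terms of $\Psi_t$ with $i>t$. Lemma~\ref{lem:step}, applied to $S_t$, gives
\[
\E\Bigl[e^{F_t(\theta_t+\kappa_t\theta_t^2)/\Lambda}\Bigm|S_{t+1},\dots,S_N\Bigr]\le\exp\Bigl(\frac1\Lambda\sum_{i>t}f_{ti}\bigl(\theta_i+\kappa_t'\theta_i^2\bigr)\Bigr).
\]
Hence $\E e^{\Psi_t/\Lambda}\le\E e^{\Psi_{t+1}/\Lambda}$. Iterating, we obtain $\E e^{k_vK_v/\Lambda}\le e^{2\alpha_v}$. By Jensen's inequality,
\begin{equation}\label{eq:cols}
\E e^{K_v/\Lambda}\le e^{2\alpha_v/k_v}\le e^{1/36}\le\frac32 .
\end{equation}

\emph{Conclusion.} By \eqref{eq:rows} and \eqref{eq:cols}, the sum $\sum_se^{T_s/(4\gamma^{1/2})}+\sum_ve^{K_v/\Lambda}$ has mean at most $4N$. With probability at least $1/2$, it is at most $8N$. On this event,
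\[
\row(\Ld^{-1})\le4\gamma^{1/2}\ln(8N),\qquad\col(\Ld^{-1})\le288\gamma\ln^2(8N).
\]
The theorem follows from \eqref{eq:schur}, since $4\cdot288<34^2$.
\end{proof}

We have $N\le|\partial\Le|\gamma$. Thus, for a bounded number of edges at the leaders, the bound of Theorem~\ref{thm:general} depends on $\gamma$ alone. The next example shows that an acyclic design may have to leave edges unused to meet this bound.

\begin{example}
For the complete graph with one leader, $\gamma=1$. In an acyclic orientation, some follower $v$ listens only to the leader, and every other follower listens to both $v$ and the leader. The walk from any other follower visits $v$ with probability $1/2$. By \eqref{eq:green}, $\Gd\ge\sqrt N/2$.
\end{example}

\subsection{Tightness of the Exponent}

An undirected path can distribute a load evenly over many side branches. With unit weights and one-way edges, the first branch that is used receives at least half of the load. We repeat this effect on several levels.

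\begin{theorem}\label{thm:lower}
There are trees $\mathcal{G}_u$ of maximum degree three, with leader sets for which $\gamma=\Gu$ is arbitrarily large and $N\le4\gamma$, such that every partial orientation satisfies
\[
\Gd\ge\tfrac18\,\gamma^{3/4}\,e^{-2\sqrt{\ln\gamma}} .
\]
\end{theorem}

\begin{proof}
Fix an integer $r\ge1$, and put $m=2^r$ and $\ell=m^r$. The rooted tree $\mathcal{T}_0$, called a \emph{tail}, is a path of $\ell$ followers. One end is its root, and the other end is attached to a leader of its own. For $1\le s\le r$, the tree $\mathcal{T}_s$ has a \emph{spine}, which is a path of $m$ followers whose first node is the root. Each spine node is joined to the root of its own copy of $\mathcal{T}_{s-1}$. Finally, let $\mathcal{B}$ be a complete binary tree of followers with $\ell^2$ leaves, and join its top to the root of $\mathcal{T}_r$.

The resulting tree has maximum degree three. It has $\ell$ tails and at most $2\ell$ spine nodes, and $\ell^2\le|\mathcal{B}|\le2\ell^2$. So $N\le4\ell^2$.

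\emph{The undirected norm.} Since $|\partial\mathcal{B}|=1$, we have $\gamma\ge\ell^2$, and hence $N\le4\gamma$. For an upper bound, let $x^T\Lu x=1$. Then $x_i^2$ is at most the effective resistance between $i$ and $\Le$, which is at most their distance.

On a tail, $x_i^2$ is at most $\ell$ times the sum of the squared differences of $x$ along that tail, including its leader edge. So the tails together contribute at most $\ell^2$ to $\|x\|^2$. A spine node is within distance $r+\ell\le2\ell$ of a leader, so the spines contribute at most $4\ell^2$.

Let $\rho_s$ be the effective resistance between the root of $\mathcal{T}_s$ and its leaders. Sending flow $1/m$ into each copy of $\mathcal{T}_{s-1}$ and using Thomson's principle gives $\rho_s\le m+\rho_{s-1}/m$. Since $\rho_0=\ell=m^r$, it follows that $\rho_r\le2m+1$. Each node of $\mathcal{B}$ is within distance $2r^2+1\le3m$ of the root of $\mathcal{T}_r$. Thus $\mathcal{B}$ contributes at most $2\ell^2(5m+1)$. Altogether,
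\begin{equation}\label{eq:gamma}
\ell^2\le\gamma\le(10m+7)\ell^2\le16m\ell^2 .
\end{equation}

\emph{The directed norm.} Take any partial orientation. It is acyclic because $\mathcal{G}_u$ is a tree. The walk never reverses a step, and it ends at a leader by Assumption 1. From any node of $\mathcal{B}$, it therefore enters $\mathcal{T}_r$ at the root.

After entering a copy of $\mathcal{T}_s$ with $s\ge1$, the walk follows the spine up to the first node that listens to its own copy of $\mathcal{T}_{s-1}$. Such a node exists because the walk must reach a leader. It listens to at most two nodes, so the walk enters that copy with probability at least $1/2$. Hence there is one tail that the walk traverses with probability at least $2^{-r}$ from every node of $\mathcal{B}$. All followers on this tail have in-degree one.

By \eqref{eq:green}, $\Ld^{-1}$ has a $|\mathcal{B}|\times\ell$ submatrix whose entries are all at least $2^{-r}$. With \eqref{eq:gamma}, this gives
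\[
\Gd\ge2^{-r}\ell^{3/2}\ge\tfrac18\,2^{-7r/4}\gamma^{3/4}.
\]
Finally, $\ln\gamma\ge2r^2\ln2\ge r^2$ and $2^{7/4}\le e^2$, which proves the claim.
\end{proof}

Since $N\le4\gamma$ on these trees, every fixed power of $\ln(8N)$ is $\gamma^{o(1)}$. We obtain the following.

\begin{corollary}
The exponent $3/4$ in Theorems~\ref{thm:tree} and~\ref{thm:general} cannot be replaced by a smaller one, even if the bounds are multiplied by an arbitrary constant and an arbitrary fixed power of $\ln(8N)$.
\end{corollary}

\section{Application: Vehicle Platooning}\label{sec:platoon}

In reference velocity tracking, the state $\psi_i$ in \eqref{eq:dyn} is the velocity of vehicle $i$, and the leaders travel at the reference velocity \cite{PSJ}. Consider $N\ge2$ followers in a line, with one reference vehicle at each end. Here $\phi_i=\sin\frac{i\pi}{N+1}$, and two-way communication gives
\[
\Gu=\Bigl(2\sin\frac{\pi}{2N+2}\Bigr)^{-2}\sim\frac{N^2}{\pi^2}.
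\]

Suppose that every follower listens to its predecessor, and that the last one also listens to the rear leader. Then $\Ld^{-1}$ contains, as a submatrix, the inverse grounded Laplacian of a directed path with $N-1$ followers. So $\Gd\ge(2\sin\frac{\pi}{4N-2})^{-1}\sim2N/\pi$.

The design \eqref{eq:grad} lets each vehicle listen with unit weight toward the nearer leader. If $N$ is odd, the middle vehicle gives weight $1/\sqrt2$ to each side. By Theorem~\ref{thm:sqrt}, this is the unique optimal normalized design, and its norm is $(2\sin\frac{\pi}{2N+2})^{-1}\sim N/\pi$.

The same rule applies to formations with several lanes or longer communication ranges, whose graphs contain cycles. Let $\mathcal{C}(v)$ be the sum of the distances from all nodes to a leader $v$. It is shown in \cite[Theorem~2]{PSJ} that $\Gu\le\mathcal{C}(v)$. Hence the weights \eqref{eq:grad} give $\Gd\le\min_{v\in\Le}\mathcal{C}(v)^{1/2}$ on every connected formation.

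\section{Summary}\label{sec:summary}

We compared the $\Hinf$ norm of an undirected leader-following network with that of the best directed network on its edges. With normalized weights, the optimum is exactly the square root of the undirected norm on every connected graph. With unit weights and one-way edges, the worst-case exponent is $3/4$. When the followers form a forest, this holds with an absolute constant and with all edges in use. On general graphs, our bound has a factor $\ln^{3/2}(8N)$ and may leave edges unused. We do not know whether this factor can be removed, or whether all edges can be used once directed cycles are admitted. The factor $e^{O(\sqrt{\ln\gamma})}$ between Theorems~\ref{thm:tree} and~\ref{thm:lower} also remains open.

\end{document}
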